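\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of NTK Convergence under Dimensionality Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The neural tangent kernel (NTK) governs the training of wide networks. Ailon and Shit gave NTK convergence guarantees for a two layer ReLU network whose weight matrix is a product of fixed random factors and one small trainable factor. We prove both of their convergence theorems by a single short argument. One bound on the action of the outer factor on sparse sign vectors controls both the number of neurons that change sign and their effect on the Jacobian. The probabilistic tools are the Johnson-Lindenstrauss tail bound, the volume of a simplex and Markov's inequality. The argument also works for a smaller width and a larger learning rate.
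\end{abstract}

\section{Introduction}

Gradient descent fits overparameterized neural networks to their training data even though the loss is not convex. For very wide networks, Jacot et al.\ \cite{jacot} explained this through the \emph{neural tangent kernel}. Du et al.\ \cite{du} and Arora et al.\ \cite{arora} gave finite width guarantees for two layer ReLU networks. The widths they require are large polynomials in the number $n$ of inputs, so the number of trainable parameters is large too.

Matrix factorization is one way to reduce that number. Ailon and Shit \cite{as} write the first layer as $BC$, and then as $ABC$, where $A$ and $C$ are fixed Johnson-Lindenstrauss (JL) matrices and only $B$ is trained. Their two theorems state that the training loss still decays geometrically. The product $ABC$ is the harder case, because the neurons share their parameters.

The proofs in \cite{as} treat the two networks separately. They follow the kernel along the trajectory, split each step into the contributions of stable and unstable neurons, and estimate several error terms. The proof for $ABC$ also takes two steps for granted. It uses a lower bound on the spectrum of the initial kernel without deriving it from the expected kernel, and it infers that the weights move little from the fact that the outputs move little.

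In this work we give one complete proof for both networks. It has no bound on the movement of individual neurons and no splitting of the update. The main point is that a single number, the largest value of $\|A^T\xi\|$ over sparse sign vectors $\xi$, can be used twice. Testing against the signs of the initial preactivations shows that few neurons change sign in a ball around the initialization. The change in the activation pattern is then itself a sparse sign vector, so the Jacobian is nearly constant in that ball. A variance computation handles the initial kernel, and a short induction keeps the iterates in the ball.

\section{Related Work}

For a dense first layer, Du et al.\ \cite{du} proved linear convergence at width of order $n^6/\lambda_0^4$, where $\lambda_0$ is the least eigenvalue of the NTK. Song and Yang \cite{sy} reduced this to $n^4/\lambda_0^4$ up to logarithms. The closest argument to ours is that of Oymak and Soltanolkotabi \cite{os}, who bound the change of the Jacobian by counting sign changes. Our induction, with a Jacobian averaged along each step and a potential that adds the residual to the distance travelled, follows theirs. Nguyen \cite{nguyen} avoids activation patterns altogether, but relies on training the output layer, which is fixed here. Zhu \cite{zhu} gives a machine-checked proof for gradient flow with smooth activations. These results do not cover the product $ABC$, for which we know of no treatment other than \cite{as}.

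The idea of applying the JL property to all sparse sign vectors is taken from \cite[Claim 5.1]{as}. Related sparse estimates for deep networks appear in \cite{als}. Oymak and Recht \cite{or}, in their work on binary embeddings, bound the number of sign changes by comparing the smallest coordinates of a vector with the largest coordinates of its perturbation. We use the same comparison. Our variance bound uses Hoeffding's device \cite{hoeffding} of writing a statistic as an average of averages of independent variables. Our contribution is to combine these ideas so that one estimate serves both purposes above. Everything we use from these works is proved below.

\section{Preliminary}

We write $M_r$ for the $r$th row of a matrix $M$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The ReLU is $\sigma(z)=\max\{0,z\}$, and $\mathcal N(0,a)$ has variance $a$. The inputs $X_1,\dots,X_n$ are unit row vectors in $\R^d$, and the labels satisfy $|y_i|\le Y$. Constants in $O(\cdot)$ depend only on $Y$. We fix $\delta\in(0,1)$.

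\begin{lemma}[Johnson-Lindenstrauss \cite{jl,dg}]\label{lem:jl}
Let $G$ have $N$ rows and i.i.d.\ $\mathcal N(0,1/N)$ entries. For every vector $x$ and every $a>0$,
\[
\Pr\big(\big|\|Gx\|-\|x\|\big|>a\|x\|\big)\le 2e^{-Na^2/2}.
\]
\end{lemma}

\begin{proof}
For unit $x$, the variable $N\|Gx\|^2$ is $\chi^2_N$. Chernoff's bound for either tail of $\|Gx\|$ at a level $b>0$ is $(b^2e^{1-b^2})^{N/2}$. This is at most $e^{-N(b-1)^2/2}$, since $\log b\le b-1$.
\end{proof}

The network has $m$ neurons and weight matrix $ABC$, with $A\in\R^{m\times k}$, $B\in\R^{k\times\ell}$ and $C\in\R^{\ell\times d}$. The matrix $C$ has i.i.d.\ $\mathcal N(0,1/\ell)$ entries, where $\ell\ge 8\log(8n/\delta)$. The initial matrix $B(0)$ has i.i.d.\ $\mathcal N(0,1)$ entries, and the output weights $v$ are uniform in $\{-1,1\}^m$. There are two choices of $A$.
\begin{itemize}
\item \emph{Model I} reduces the input dimension. Here $k=m$ and $A$ is the identity.
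\item \emph{Model II} also reduces the effective width. Here $k\le m$ and $A$ has i.i.d.\ $\mathcal N(0,1/k)$ entries.
\end{itemize}
All these draws are independent. With $p_i=CX_i^T$, the outputs are
\[
u_i(B)=\frac1{\sqrt m}\sum_{r\le m}v_r\,\sigma(A_rBp_i).
\]

\subsection{Neural Tangent Kernel}

Let $Z_i(B)\in\{-1,0,1\}^m$ have entries $v_r\one\{A_rBp_i\ge0\}$. (A strict inequality here would change nothing below.) We identify $k\times\ell$ matrices with vectors in $\R^{k\ell}$. The Jacobian $J(B)\in\R^{n\times k\ell}$ has $i$th row $m^{-1/2}A^TZ_i(B)p_i^T$. Gradient descent on $\frac12\|u(B)-y\|^2$ is
\[
B(t+1)=B(t)-\eta\,J(B(t))^T(u(t)-y),\qquad u(t)=u(B(t)),\quad \eta>0 .
\]
Integrating the derivative of $\sigma$ along a segment gives, for all $B$ and $B'$,
\begin{equation}\label{eq:segment}
u(B')-u(B)=\bar J\,(B'-B),\qquad \bar J=\int_0^1J\big(B+\tau(B'-B)\big)\,d\tau .
\end{equation}
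The initial kernel is $H(0)=J(B(0))J(B(0))^T$. As in \cite{as}, the NTK is $H^\infty=\E[H(0)\mid A,C,v]$. Let $V$ be its range and $\lambda_0$ its smallest nonzero eigenvalue.

\begin{lemma}\label{lem:range}
For every $B$ we have $u(B)\in V$.
\end{lemma}

\begin{proof}
If $H^\infty w=0$, then $\E[\|J(B(0))^Tw\|^2\mid A,C,v]=0$, so $J(B)^Tw=0$ for almost every $B$. By homogeneity $u(B)=J(B)B$. Hence $w^Tu(B)$ vanishes almost everywhere, and by continuity everywhere.
\end{proof}

Our goal is the following result.

\begin{theorem}[{\cite[Theorems 4.1 and 5.1]{as}}]\label{thm:as}
For every $\kappa>0$ there is a constant $K_0=K_0(\kappa,Y)$ such that the following holds with probability at least $1-\delta$. Put $\gamma=\lambda_0\delta/n^2$. Suppose that $y\in V$ and that
\begin{align*}
\text{in Model I,}\quad& m\ge\frac{K_0n^6}{\lambda_0^4\delta^2},\qquad \eta\le\frac{\lambda_0}{K_0n^2};\\
\text{in Model II,}\quad& m\ge\frac{K_0n^6}{\lambda_0^4\delta^7},\qquad \eta\le\frac{\lambda_0\delta^4}{K_0n^2},\qquad k\ge\kappa\,m\gamma\log(2+1/\gamma).
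\end{align*}
Then for all $t=0,1,\dots$,
\begin{equation}\label{eq:goal}
\|u(t)-y\|^2\le\Big(1-\frac{\eta\lambda_0}{2}\Big)^t\|u(0)-y\|^2 .
\end{equation}
\end{theorem}

This statement makes three points explicit. First, $k$ is chosen in \cite[Claim 5.1]{as} as the JL dimension for sign vectors with $\Theta(m\gamma)$ nonzero entries, which is of order $m\gamma\log(2+1/\gamma)$. We allow any constant multiple of this, and any larger $k\le m$. Second, $\lambda_0$ depends on the fixed random factors, so the hypotheses are placed inside the probability statement. Third, the condition $y\in V$ is automatic when $H^\infty$ is positive definite. Theorem 5.1 of \cite{as} allows a singular $H^\infty$ and omits the condition, but Lemma~\ref{lem:range} shows that \eqref{eq:goal} is impossible without it.

\section{Controlling the Kernel and the Jacobian}

By Lemma~\ref{lem:jl}, with probability at least $1-\delta/4$ we have
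\[
1/2\le\|p_i\|\le2\qquad\text{for all } i .
\]
From now on we fix such a $C$, and all probabilities refer to $A$, $B(0)$ and $v$. We first compare $H(0)$ and $H^\infty$ with their common mean $\bar H=\E H(0)$.

\begin{lemma}\label{lem:init}
We have $\|\bar H\|\le2n$, and with probability at least $1-\delta/2$,
\[
\|H(0)-\bar H\|+\|H^\infty-\bar H\|=O\big(n/\sqrt{k\delta}\big),\qquad \|u(0)-y\|=O\big(\sqrt{n/\delta}\big).
\]
\end{lemma}

\begin{proof}
Write $B=B(0)$, fix $i,j$, and let $f(w)=\one\{wp_i\ge0,\ wp_j\ge0\}$. Then $H_{ij}(0)=(p_i^Tp_j)(D+F)$, where
\[
D=\frac1m\sum_{r\le m}\|A_r\|^2f(A_rB),\qquad F=\frac1m\sum_{r<q}v_rv_q\,(A_rA_q^T)\,\chi_{rq},
\]
and $\chi_{rq}\in\{0,1,2\}$ does not depend on $v$. In Model I, $F=0$ and $D$ is an average of $k$ independent indicators, so its variance is at most $1/k$.

Consider Model II. The products $v_rv_q$ are centered and orthonormal, and $\E(A_rA_q^T)^2=1/k$. So $F$ is centered and uncorrelated with $D$, and $\E F^2\le2/k$. Given $B$, the terms of $D$ are i.i.d., so its conditional variance is at most $\E\|A_1\|^4/m\le3/k$. The direction of $A_r$ is uniform and independent of its length, $\E\|A_r\|^2=1$, and $f$ is invariant under positive scaling. Therefore
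\[
\E[D\mid B]=\E_Q\Big[\frac1k\sum_{r\le k}f(Q_rB)\Big],
\]
where $Q$ is a uniformly random orthogonal $k\times k$ matrix. For each fixed $Q$, the matrix $QB$ has the law of $B$, so the inner average has variance at most $1/k$, as in Model I. By Jensen's inequality the same bound holds for $\E[D\mid B]$.

In both models $D+F$ thus has variance at most $6/k$, which gives $\E\|H(0)-\bar H\|_F^2\le96n^2/k$. By Jensen's inequality the same holds with $H^\infty$ in place of $H(0)$. Averaging over $v$ also gives $\E u_i(0)^2\le\|p_i\|^2\le4$. Markov's inequality now yields the two displayed bounds. Finally, $\bar H$ is positive semidefinite with diagonal entries $\|p_i\|^2/2\le2$, so $\|\bar H\|\le2n$.
\end{proof}

Next we show that the Jacobian is nearly constant in a ball around $B(0)$. For an integer $s\ge1$ put
\[
L=\sqrt s+s\sqrt{\frac{2\log(6m)}k},\qquad T=\frac{s^2}{60m},\qquad \rho=\frac T{2L},\qquad \beta=2L\sqrt{\frac nm}.
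\]

\begin{lemma}\label{lem:stable}
With probability at least $1-(n+2)2^{-s}-2ne^{-k/8}$, every $B$ with $\|B-B(0)\|_F\le\rho$ satisfies $\|J(B)-J(B(0))\|\le\beta$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of vectors in $\{-1,0,1\}^m$ with at most $s$ nonzero entries, and let $h_{ri}=A_rB(0)p_i$. We claim that with the stated probability
\begin{align}
\|A^T\xi\|&\le L &&\text{for all }\xi\in\mathcal S,\label{eq:sparse}\\
\sum_{r\in S}|h_{ri}|&>T &&\text{for all $i$ and all }S\subseteq\{1,\dots,m\}\text{ with }|S|=s.\label{eq:small}
\end{align}

In Model I, \eqref{eq:sparse} is trivial. In Model II, apply Lemma~\ref{lem:jl} to $A^T$ with $a^2=2s\log(6m)/k$. Since $|\mathcal S|\le(3m)^s$, the failure probability is at most $2\cdot2^{-s}$.

For \eqref{eq:small}, fix $i$. In Model I the $h_{ri}$ are i.i.d.\ centered Gaussians with standard deviation $\|p_i\|\ge1/2$. In Model II they are i.i.d.\ centered Gaussians given $B(0)$, with standard deviation $\|B(0)p_i\|/\sqrt k$. By Lemma~\ref{lem:jl} this is at least $1/4$, except with probability $2e^{-k/8}$. In both cases $|h_{ri}|$ then has density at most $4$. The simplex $\{x\in\R^s: x\ge0,\ \sum_r x_r\le T\}$ has volume $T^s/s!$, so \eqref{eq:small} fails for this $i$ with probability at most
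\[
\binom ms\frac{(4T)^s}{s!}\le\Big(\frac{4e^2mT}{s^2}\Big)^s\le2^{-s}.
\]
A union bound proves the claim.

Now let $\|B-B(0)\|_F\le\rho$, and suppose that $Z_i(B)$ and $Z_i(B(0))$ differ on a set $S$ of $s$ neurons. For $r\in S$ the numbers $h_{ri}$ and $A_rBp_i$ have nonpositive product. Put $\xi_r=\operatorname{sign}(h_{ri})$ on $S$ and $\xi_r=0$ elsewhere. Then \eqref{eq:small} and \eqref{eq:sparse} give
\[
T<\sum_{r\in S}|h_{ri}|\le\xi^TA\,(B(0)-B)\,p_i\le2L\rho=T,
\]
a contradiction. Hence $Z_i(B)-Z_i(B(0))\in\mathcal S$ for every $i$. By \eqref{eq:sparse} again, each of the $n$ rows of $J(B)-J(B(0))$ has norm at most $2L/\sqrt m$.
\end{proof}

\section{Reducing Input Dimension and Effective Width}

We now prove convergence for both models at once, under hypotheses weaker than those of Theorem~\ref{thm:as}.

\begin{theorem}\label{thm:main}
There is a constant $K=K(Y)$ such that in either model, with probability at least $1-\delta$, the following holds. If $y\in V$ and
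\begin{equation}\label{eq:hyp}
m\ge\max\Big\{n,\frac{Kn^4}{\lambda_0^4\delta}\Big\},\qquad \frac{k}{\sqrt m\,\log(6m)}\ge\frac{Kn}{\lambda_0\sqrt\delta},\qquad \eta\le\frac1{8n},
\end{equation}
then \eqref{eq:goal} holds for all $t$.
\end{theorem}

\begin{proof}
Write $e(t)=u(t)-y$ and $\mu=\sqrt{\lambda_0}$. By Lemma~\ref{lem:range}, $e(t)\in V$ for all $t$. We work on the events of Lemmas~\ref{lem:init} and~\ref{lem:stable}, with $s=\lceil Mm^{3/4}\delta^{-1/4}\rceil$. Since $\beta\rho=T\sqrt{n/m}\ge M^2\sqrt{n/\delta}/60$, we can fix a constant $M=M(Y)\ge1$ for which Lemma~\ref{lem:init} gives $\|e(0)\|\le4\beta\rho$. We then take $K$ large.

\emph{Consequences of \eqref{eq:hyp}.} As $k\le m$, the second condition gives $n/\sqrt{k\delta}\le\lambda_0/K$. By Lemma~\ref{lem:init}, the matrices $H(0)$, $H^\infty$ and $\bar H$ are therefore within $\lambda_0/10$ of one another. In particular $\lambda_0\le2n+\lambda_0/10$, so $\lambda_0\le3n$. Moreover,
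\[
\beta^2=O\Big(\frac{n}{(m\delta)^{1/4}}+\frac{n\sqrt m\,\log(6m)}{k\sqrt\delta}\Big)=O\Big(\frac{\lambda_0}{K^{1/4}}\Big),
\]
so $\beta\le\mu/10$ and $\|e(0)\|\le0.4\mu\rho$. For every $B$ in the ball $\|B-B(0)\|_F\le\rho$ and every $e\in V$, Lemma~\ref{lem:stable} now gives
\begin{equation}\label{eq:ball}
\|J(B)^Te\|\ge(\sqrt{0.9}-0.1)\mu\|e\|\ge0.8\mu\|e\|,\qquad \|J(B)\|\le\sqrt{2.3n}+0.1\mu\le2\sqrt n .
\end{equation}

\emph{Probability.} If \eqref{eq:hyp} fails throughout the event of Lemma~\ref{lem:init}, that event alone suffices. Otherwise \eqref{eq:hyp} holds with some $\lambda_0\le3n$. The nonrandom parameters then satisfy $m\ge\max\{n,K/(81\delta)\}$ and $k,s\ge\sqrt m$. So Lemma~\ref{lem:stable} fails with probability at most $5me^{-\sqrt m/8}=O(1/m)$, which is below $\delta/4$. Together with Lemma~\ref{lem:init} and the choice of $C$, the total failure probability is at most $\delta$.

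\emph{Descent.} We show by induction that
\begin{equation}\label{eq:ind}
\|e(t)\|+0.4\mu\|B(t)-B(0)\|_F\le\|e(0)\|.
\end{equation}
This is clear for $t=0$. Assume it for $t$, and put $e=e(t)$ and $g=J(B(t))^Te$. Since $\|e(0)\|\le0.4\mu\rho$, the point $B(t)$ lies in the ball. By \eqref{eq:ball}, the next step has length $\eta\|g\|\le\|e\|/(4\sqrt n)\le\|e\|/\mu$. Hence \eqref{eq:ind} places $B(t+1)$ in the ball too.

By \eqref{eq:segment}, $e(t+1)=e-\eta\bar Jg$, where $\bar J$ is an average of Jacobians in the ball. Thus $\|\bar J\|\le2\sqrt n$ and $\|\bar J^Te-g\|\le2\beta\|e\|\le\|g\|/4$. It follows that
\[
\|e(t+1)\|^2=\|e\|^2-2\eta\langle\bar J^Te,g\rangle+\eta^2\|\bar Jg\|^2\le\|e\|^2-\Big(\frac32-4n\eta\Big)\eta\|g\|^2\le\|e\|^2-\eta\|g\|^2 .
\]
Because $\|g\|\ge0.8\mu\|e\|$, the right side is at most $(\|e\|-0.4\mu\eta\|g\|)^2$, and this proves \eqref{eq:ind} for $t+1$. For the same reason the right side is at most $(1-0.64\eta\lambda_0)\|e\|^2$, and this proves \eqref{eq:goal}.
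\end{proof}

It remains to check that the parameters of \cite{as} satisfy \eqref{eq:hyp}.

\begin{proof}[Proof of Theorem~\ref{thm:as}]
The event used above lies inside that of Lemma~\ref{lem:init}. On it $\lambda_0=O(n/\sqrt\delta)$, and in Model I even $\lambda_0\le2n$, since there $H^\infty=\bar H$. For large $K_0$ this gives $\eta\le1/(8n)$ and $m\ge K_0n^6/(\lambda_0^4\delta^2)\ge2n$ in both models. So only the second condition of \eqref{eq:hyp} needs checking.

In Model I its left side is at least $m^{1/4}/3\ge K_0^{1/4}n/(3\lambda_0\sqrt\delta)$. In Model II we have $m\ge m_1:=K_0/(n^2\gamma^4)\ge2$, and $\sqrt x/\log(6x)$ increases for $x\ge2$. Since $\log(6m_1)\le\log(6K_0)+4\log(2+1/\gamma)$, the left side is at least
\[
\kappa\gamma\log(2+1/\gamma)\,\frac{\sqrt{m_1}}{\log(6m_1)}\ge\frac{\kappa\sqrt{K_0}}{2\log(6K_0)+4}\cdot\frac{n}{\lambda_0\delta}.
\]
In both models the condition holds once $K_0$ is large.
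\end{proof}

\paragraph{Running Time:} Once the $p_i$ are computed, one iteration takes time $O(nm\ell)$ in Model I and $O((n+k)m\ell)$ in Model II. With $\eta=1/(8n)$, the loss falls to an $\varepsilon$ fraction of its initial value within $\lceil16(n/\lambda_0)\log(1/\varepsilon)\rceil$ iterations. The further speedup suggested in \cite{as} replaces the Gaussian factors by fast JL transforms. That variant is not part of their theorems, and we do not analyze it.

\section{Conclusion}

Both convergence theorems of \cite{as} follow from one variance computation, one lemma on sparse sign vectors and one induction. For a positive definite NTK, the proof needs a width of order $n^4/(\lambda_0^4\delta)$ in place of $n^6/(\lambda_0^4\delta^7)$ for the network $ABC$. At that width an inner dimension $k$ of order $n^3/(\lambda_0^3\delta)$ suffices, up to a logarithm.

\end{document}
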